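\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage{mathtools}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\def\T{\top}

\title{Arbitrarily Small Switched Consensus Gains Suffice for Distributed Prescribed-Time Observers of Lipschitz Block-Triangular Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper shows that a distributed prescribed-time observer does not need an unbounded consensus gain. We keep the observer structure of de Heij, Niazi, Johansson, and Ahmed for globally Lipschitz block-triangular systems, with one sensor per block, noise-free signals, and a common clock. On every fixed strongly connected digraph, all errors can be driven to zero at the prescribed time while each consensus gain switches between zero and an arbitrarily small constant. Only the output injection gains diverge, at most polynomially, and no state or message is added. If all nodes share one consensus gain, the same is possible if and only if no eigenvector of the Laplacian has a zero entry. The error overshoot is arbitrarily small. When some block is scalar, the error bound has an extra vanishing term proportional to the speed of the plant, which cannot be removed in general. For uncoupled integrator chains, we also prove a lower bound on the noise amplification that weak coupling forces.
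\end{abstract}

\section{Introduction}
In distributed state estimation, every node of a network has to reconstruct the whole state of a plant of which it measures only a part. A typical node corrects a copy of the plant by two terms. Output injection uses the local measurement, and a consensus term uses the estimates of the neighbors. In the usual designs, the first term is responsible for the locally observable states and the second for all others. Faster convergence is then obtained by raising both gains.

For linear plants, the observers in \cite{Kim2016,Han2019} rely on a sufficiently large coupling gain, and \cite{Wu2022} carries this approach over to nonlinear plants. The observer in \cite{Wang2018} has an assignable spectrum, with unrestricted coupling matrices and additional states at one node. These designs converge asymptotically. Convergence in finite time has been obtained for linear plants by changing the structure, through non-Lipschitz corrections \cite{Silm2020} or auxiliary filters \cite{Ortega2021,Ge2023}.

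Prescribed-time observers keep the linear correction and let its gain diverge at a deadline chosen by the user \cite{Holloway2019}. De Heij, Niazi, Johansson, and Ahmed \cite{deHeij2025} give a distributed version for nonlinear block-triangular plants. Their consensus gain grows at least like the inverse square of the remaining time. The later observer in \cite{Mudrik2026} also has a divergent consensus gain. Some divergence is unavoidable \cite{Shakouri2022}, and in fact the norm of the closed-loop matrix cannot be integrable \cite{AbdelAal2026}. These converse results do not say which of the gains must diverge.

In this paper, we ask how far the consensus gain of \cite{deHeij2025} can be lowered. One might expect that it must at least be nonintegrable. A node has $n$ errors to remove, its output injection has rank one, and all its knowledge of the other sensors arrives through the consensus term. We show that this expectation is wrong. For globally Lipschitz plants, a fixed strongly connected graph, a common clock, and exact signals, the consensus gains may be arbitrarily small and may be nonzero for an arbitrarily short total time. The injection gains grow at most polynomially, as in \cite{deHeij2025}, but they are no longer monotone. No matrix inequality has to be solved, and the nonlinearity need not be triangular. We know of no earlier design of this structure that reaches zero error at a prescribed time with bounded consensus gains.

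We also identify the limits of this improvement. Given any finite set of permitted consensus gain vectors that includes zero, a rank condition is necessary and sufficient (Theorems~\ref{thm:main} and~\ref{thm:limits}). Counterexamples show that, in general, weak consensus gains must vary in time, and a node must inject its measurement into blocks that it cannot observe. Finally, Theorem~\ref{thm:noise} shows what weak coupling costs in sensitivity to noise.

The construction draws on three earlier ideas. Decentralized controllers can signal to one another through the plant \cite{Kobayashi1978}, and time-varying gains can overcome obstructions faced by constant ones \cite{Anderson1981}. Commutators can create interactions between nodes that are not neighbors \cite{Michalowsky2020}. Holding an output error at zero exposes its derivative, as in step-by-step sliding-mode observers \cite{Drakunov1995}. The difficulty here is that the nodes have no spare memory. Every signal has to be stored in an estimation error, which is disturbed by the nonlinearity and must itself vanish at the deadline.

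\section{Preliminaries}
\textit{Notations:}
We use the Euclidean norm and the matrix norm it induces. The symbols $\otimes$, $\diag$, and $\col$ stand for the Kronecker product, a block diagonal matrix, and a stacked vector. The standard basis of $\R^N$ is $b_1,\dots,b_N$, and $\mathbf 1_N=\sum_i b_i$. The orthogonal projector onto a subspace $U$ is $\Pi_U$.

\textit{Graph theory:}
Let $\mathcal G$ be a digraph on $\mathcal N=\{1,\dots,N\}$, $N\geq 2$, with weights $a_{ij}\geq 0$ and $a_{ii}=0$. There is an edge from $j$ to $i$ when $a_{ij}>0$, and $j$ is then an in-neighbor of $i$. The Laplacian is defined by $(\Lap\xi)_i=\sum_j a_{ij}(\xi_i-\xi_j)$. If $\mathcal G$ is strongly connected, then $\ker\Lap=\spn\{\mathbf 1_N\}$, so the rows of $\Lap$ span $\{\omega\in\R^{1\times N}:\omega\mathbf 1_N=0\}$. For $\kappa\in\R^N$, we write
\[
\Lap_\kappa=\diag(\kappa_1,\dots,\kappa_N)\Lap .
\]
Eigenvectors are right eigenvectors and may be complex.

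\section{System Definition}
Consider the plant
\begin{equation}\label{eq:sys}
\dot x=Ax+B\varphi(x),\qquad y^i=x_{i1},\quad i\in\mathcal N,
\end{equation}
where $x=\col(x_1,\dots,x_N)\in\R^n$ and $x_k\in\R^{n_k}$. The matrices $A$ and $B$ are block diagonal, and block $k$ reads
\[
\dot x_{kl}=x_{k,l+1}\quad(l<n_k),\qquad \dot x_{k,n_k}=\varphi_k(x).
\]
Let $G_{kl}$ be the row vector with $G_{kl}x=x_{kl}$.

\begin{assumption}\label{as:lip}
The map $\varphi:\R^n\to\R^N$ is globally Lipschitz with constant at most $\gamma$.
\end{assumption}

\begin{assumption}\label{as:graph}
The graph $\mathcal G$ is fixed and strongly connected.
\end{assumption}

Both assumptions hold throughout. The plant is \emph{block-triangular} if each $\varphi_k$ depends only on $x_1,\dots,x_k$, which is the class studied in \cite{deHeij2025}. Our design does not use this property, while all our counterexamples have it.

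\section{Design Problem}
Node $i$ runs the observer
\begin{multline}\label{eq:obs}
\dot z^i=Az^i+B\varphi(z^i)+L^i(t)\,[y^i-G_{i1}z^i]\\
-\kappa_i(t)\sum_{j=1}^N a_{ij}[z^i-z^j]
\end{multline}
on $[t_0,t_0+T)$, with locally integrable gains $L^i(t)\in\R^n$ and $\kappa_i(t)\geq 0$. Put
\[
\mu(t)=\frac{T}{T+t_0-t}.
\]
In \cite{deHeij2025}, $\kappa_i=\mu^{1+m}$ with $m\geq1$, and $G_{kl}L^i$ is a constant multiple of $\mu^{l(1+m)}$. The constant balancing factors used there can be absorbed into the weights $a_{ij}$.

\subsection{Error System}
Let $e^i=x-z^i$ and $e=\col(e^1,\dots,e^N)$. We say that the observer \emph{converges} for a plant if $e(t)\to0$ as $t\to t_0+T$, for all initial states of the plant and the observers. Node $i$ measures $c_ie$ and acts on the subspace $E_i$, where
\[
c_i=b_i^\T\otimes G_{i1},\qquad E_i=\{b_i\otimes\zeta:\zeta\in\R^n\}.
\]
The error obeys
\begin{equation}\label{eq:err}
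\dot e=f_{\kappa(t)}(t,e)-\sum_{i=1}^N\bigl(b_i\otimes L^i(t)\bigr)c_ie,
\end{equation}
where
\begin{align*}
f_\kappa(t,e)&=F_\kappa e+(I_N\otimes B)\Delta(t,e),\\
F_\kappa&=I_N\otimes A-\Lap_\kappa\otimes I_n,\\
\Delta(t,e)&=\col\bigl(\varphi(x(t))-\varphi(x(t)-e^i)\bigr)_{i\in\mathcal N}.
\end{align*}
To a trajectory of the plant we associate the finite number
\begin{equation}\label{eq:V}
V=\begin{cases}
0, & \text{if all } n_k\geq2,\\
\displaystyle\max_{t_0\leq t\leq t_0+T}\|\dot x(t)\|, & \text{otherwise.}
\end{cases}
\end{equation}

\subsection{Permitted Consensus Gains}
Let $\K\subset\R^N_{\geq0}$ be a finite set with $0\in\K$. The problem is to make the observer converge under the constraint $\kappa(t)\in\K$. For a given $\bar\kappa>0$, the two main cases are
\[
\K_{\rm node}=\{0,\bar\kappa\}^N,\qquad \K_{\rm common}=\{0,\bar\kappa\mathbf 1_N\}.
\]
In the first, each node switches its own consensus term. In the second, the common factor $\mu^{1+m}$ of \cite{deHeij2025} is replaced by a single on--off signal. In both, a node needs only one fixed weighted sum of its neighbors' estimates.

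Let $\mathcal W_k$ be the smallest subspace of $\R^{1\times N}$ that contains $b_k^\T$ and is invariant under $\omega\mapsto\omega\Lap_\kappa$ for all $\kappa\in\K$. The relevant condition is
\begin{equation}\label{eq:O}
\mathcal W_k=\R^{1\times N}\quad\text{for every }k\in\mathcal N.
\end{equation}
This is the usual observability condition for switched linear systems \cite{Sun2002}, applied to $\dot\xi=-\Lap_\kappa\xi$ with output $\xi_k$. It involves neither the plant nor the scale of $\K$.

\section{Main Results}
This section first constructs an observer with bounded consensus gains and then establishes the limits of such observers.

\subsection{Convergence with Bounded Consensus Gains}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:lip} and~\ref{as:graph} and condition \eqref{eq:O} hold. There is an exponent $p$, depending only on $\mathcal G$, $\K$, $\gamma$, and the block sizes, with the following property. For all $t_0$, $T>0$, $m\geq1$, and $\eta\in(0,1]$, there are piecewise constant gains and a constant $C$ such that:
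\begin{enumerate}[(i)]
\item $\kappa(t)\in\K$, and $\kappa(t)\neq0$ for a total time of at most $\eta$;
\item $\|L^i(t)\|\leq C\mu^{pm}(t)$ for all $i$;
\item for every plant \eqref{eq:sys} satisfying Assumption~\ref{as:lip}, all initial states, and all $t\in[t_0,t_0+T)$,
\begin{equation}\label{eq:bound}
\|e(t)\|\leq\frac{1+\eta}{4^{\lfloor\mu^m(t)-1\rfloor}}\,\|e(t_0)\|+\frac{\eta V}{\mu^m(t)}.
\end{equation}
\end{enumerate}
In particular, the observer converges for every such plant.
\end{theorem}

We comment on the statement before proving it. The gains do not depend on $V$, so the convergence time is independent of all initial conditions. If all $n_k\geq2$, then $V=0$. In that case the error decays exponentially in $\mu^m$, as in \cite{deHeij2025}, and it never exceeds $(1+\eta)\|e(t_0)\|$, however small $T$ is. If some block is scalar, \eqref{eq:bound} is not uniform over plant trajectories. Theorem~\ref{thm:limits}(d) shows that this loss is unavoidable in general.

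The proof uses short bursts of gain to apply approximate linear maps to $e$. We enlarge the supply of such maps until it contains the zero matrix.

A \emph{schedule} is a finite sequence of constant values of $(L^1,\dots,L^N,\kappa)$, with $\kappa\in\K$, each held for a given time. Its \emph{length} is the total time, and its \emph{gain} is the largest $\|L^i\|$. When it is run, $e_-$ and $e_+$ denote the initial and final errors, and $e_{\max}$ is the largest value of $\|e(t)\|$. Put $|e|_V=\|e\|+V$. Every estimate for a schedule is required to hold for all plants, all trajectories, all $e_-$, and all placements of the schedule in $[t_0,t_0+T]$. Constants may depend on $\mathcal G$, $\K$, $\gamma$, the block sizes, and the fixed subspaces and row vectors under discussion, but not on $t_0$ or $T$.

\begin{definition}\label{def:real}
A schedule \emph{implements} a matrix $S$ with tolerance $\delta$ if its length is at most $\delta$ and
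\begin{align*}
\|e_+-Se_-\|&\leq\delta|e_-|_V,\\
e_{\max}&\leq\max\{\|e_-\|,\|Se_-\|\}+\delta|e_-|_V.
\end{align*}
A set of matrices is \emph{realizable} if there is $p$ such that, for every $\delta\in(0,1/2]$, each member $S$ with $\|S\|\leq1/\delta$ is implemented with tolerance $\delta$ by a schedule of gain at most $\delta^{-p}$.
\end{definition}

\begin{definition}\label{def:channel}
Let $Y\subseteq U\subseteq\R^{nN}$ be subspaces and let $w$ be a row vector. The triple $(U,Y,w)$ is a \emph{channel} if there are $C$, $p$, and $\sigma_0\in(0,1/2]$ with the following property. For all $\sigma\in(0,\sigma_0]$ and $v\in Y$ with $\|v\|\leq\sigma$, some schedule of length at most $C\sigma^2$ and gain at most $\sigma^{-p}$ satisfies
\begin{align*}
\|e_+-(I+vw)\Pi_Ue_-\|&\leq C\sigma^2|e_-|_V,\\
e_{\max}&\leq\|e_-\|+C\sqrt\sigma\,|e_-|_V.
\end{align*}
\end{definition}

Thus, on $U$, a channel adds a small multiple of the number $we$ to the error, in any direction of $Y$. Small steps can be accumulated into large ones.

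\begin{lemma}\label{lem:repeat}
Let $(U,Y,w)$ be a channel.
\begin{enumerate}[(a)]
\item The set $\{(I+vw)\Pi_U:v\in Y,\ wv\in\{0,-1\}\}$ is realizable.
\item If $(U,Y',w)$ is a channel, so is $(U,Y+Y',w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:repeat}.
\end{proof}

For a nonempty $J\subseteq\mathcal N$, let $U_J=\bigcap_{j\in J}\ker c_j$. Its projector is $\Pi_J=I-\sum_{j\in J}c_j^\T c_j$. The next lemma describes what output injection can do without communication.

\begin{lemma}\label{lem:local}
\begin{enumerate}[(a)]
\item If $i\in J$, then $\{\Pi_J+vc_i:v\in E_i\cap U_J\}$ is realizable.
\item If $i\notin J$, then $(U_J,E_i,c_i)$ is a channel.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

We say that a row vector $w=\omega\otimes G_{kl}$ lies in \emph{layer} $(k,l)$. Its \emph{successors} are
\begin{subequations}\label{eq:succ}
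\begin{align}
w(F_\kappa-F_0)&=-\omega\Lap_\kappa\otimes G_{k1},&&\text{if } l=1,\ \kappa\in\K,\label{eq:succ-a}\\
wF_0&=\omega\otimes G_{k,l+1},&&\text{if } l<n_k.\label{eq:succ-b}
\end{align}
\end{subequations}
If $we$ is set to zero and the system runs freely for a moment, the new value of $we$ reveals its derivative. Subtracting two such readings, one with coupling and one without, cancels the nonlinearity to leading order. This is why the coupling does not have to dominate $\gamma$.

\begin{lemma}\label{lem:probe}
Let $Y\subseteq U$, and let $w$ lie in a layer and vanish on $U$. If $\{\Pi_U+vw:v\in Y\}$ is realizable, then $(U,Y,w')$ is a channel for every successor $w'$ of $w$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:probe}.
\end{proof}

The last lemma overcomes the decentralized structure. One node holds its output error while the other nodes relay the value.

\begin{lemma}\label{lem:relay}
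If \eqref{eq:O} holds, then $\{\Pi_{\mathcal N}+vc_k:v\in U_{\mathcal N}\}$ is realizable for each $k\in\mathcal N$.
\end{lemma}
\begin{proof}
Let $J=\mathcal N\setminus\{k\}$, $U=U_J$, and $Y_i=E_i\cap U$, so that $U=Y_1+\dots+Y_N$. We claim that $(U,Y_i,c_k)$ is a channel for every $i$. For $i=k$, this is Lemma~\ref{lem:local}(b). By strong connectivity, it suffices to prove the claim for $i\neq k$ when it holds for an in-neighbor $j$ of $i$.

Some $\kappa\in\K$ has $\kappa_i\neq0$, since otherwise $\mathcal W_i=\spn\{b_i^\T\}$. By Lemmas~\ref{lem:local}(a) and~\ref{lem:probe}, $(U,Y_i,g)$ is a channel for
\[
g=c_i(F_\kappa-F_0)=-\kappa_i\,b_i^\T\Lap\otimes G_{i1}.
\]
Let $u=(\kappa_ia_{ij})^{-1}b_j\otimes G_{i1}^\T$. Then $gu=1$. Since $j\neq i$, all of $c_1,\dots,c_N$ vanish on $u$, so $u\in Y_j$ and $c_ku=0$. Every $v\in Y_i$ has the form $b_i\otimes\zeta$ with $G_{i1}\zeta=0$, so $gv=c_kv=0$. For such $v$ with $\|v\|\leq\sigma$, put
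\[
R_\pm=I\pm\sigma^{-1/2}vg,\qquad Q_\pm=I\pm\sigma^{1/2}uc_k.
\]
These matrices preserve $U$ and differ from $I$ by $O(\sqrt\sigma)$. The relations above give the exact identity
\[
Q_-R_+Q_+R_-=I+vc_k.
\]
By Lemma~\ref{lem:repeat}(a), we can implement $R_-\Pi_J$, $Q_+\Pi_J$, $R_+\Pi_J$, and $Q_-\Pi_J$ in this order, each with tolerance $\sigma^2$ and with gain bounded by a fixed power of $1/\sigma$. The concatenation satisfies Definition~\ref{def:channel}, which proves the claim.

By Lemma~\ref{lem:repeat}(b), $(U,U,c_k)$ is a channel. For $v\in U_{\mathcal N}$, the vector $\tilde v=v-c_k^\T$ lies in $U$ and satisfies
\[
c_k\tilde v=-1,\qquad (I+\tilde vc_k)\Pi_J=\Pi_{\mathcal N}+vc_k.
\]
The result follows from Lemma~\ref{lem:repeat}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that $\{0\}$ is realizable, and then apply the zero matrix repeatedly with decreasing tolerance.

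\emph{Step 1.} We construct orthonormal row vectors $w_1,\dots,w_{nN}$, each lying in a layer. Let $Z_q=\bigcap_{j\leq q}\ker w_j$, let $P_q=\Pi_{Z_q}$, and write $j^*=\max\{j,N\}$. We require, for each $j$, that
\begin{equation}\label{eq:induct}
\{P_{j^*}+vw_j:v\in Z_{j^*}\}\quad\text{is realizable.}
\end{equation}
By Lemma~\ref{lem:relay}, we can start with $w_j=c_j$ for $j\leq N$.

Suppose that $w_1,\dots,w_q$ are given, with $N\leq q<nN$. Some $w_j$ has a successor $w'$ outside their span. Otherwise, \eqref{eq:succ-a} and \eqref{eq:O} would show that the span contains every layer $(k,1)$, and \eqref{eq:succ-b} would then show that it contains all layers. This contradicts $q<nN$.

By \eqref{eq:induct} and Lemma~\ref{lem:probe}, $(Z_{j^*},Z_{j^*},w')$ is a channel. Also, $\{P_q\}$ is realizable by \eqref{eq:induct} with index $q$ and $v=0$. Precede each schedule of the channel by an implementation of $P_q$ with tolerance $\sigma^2$. Since $Z_q\subseteq Z_{j^*}$, this shows that $(Z_q,Z_q,w')$ is a channel.

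Put $\rho=\|w'P_q\|>0$ and $w_{q+1}=w'P_q/\rho$. Distinct layers are orthogonal, so $w_{q+1}$ lies in the layer of $w'$. For $v\in Z_{q+1}$, the vector $\tilde v=(v-w_{q+1}^\T)/\rho$ lies in $Z_q$ and satisfies
\[
w'\tilde v=-1,\qquad (I+\tilde vw')P_q=P_{q+1}+vw_{q+1}.
\]
Lemma~\ref{lem:repeat}(a) now gives \eqref{eq:induct} for the index $q+1$. The induction ends with $P_{nN}=0$. Hence $\{0\}$ is realizable, say with exponent $p_0$.

\emph{Step 2.} Define $t_r$ by $\mu^m(t_r)=r+1$ for $r=0,1,\dots$. The mean value theorem gives $t_{r+1}-t_r\geq(T/m)(r+2)^{-2}$. Let
\[
\epsilon=\min\Bigl\{\frac\eta3,\frac Tm\Bigr\},\qquad \epsilon_r=\frac{\epsilon}{(r+2)^2},
\]
and $\delta_r=\epsilon_r\exp(-(1+\gamma)T)$. At time $t_r$, start a schedule that implements $0$ with tolerance $\delta_r$ and gain at most $\delta_r^{-p_0}$. After it ends, set all gains to zero until $t_{r+1}$.

Statement (i) holds because $\sum_r\delta_r\leq\eta$. Statement (ii) holds with $p=2p_0$ because $r+2\leq2\mu^m(t)$ on $[t_r,t_{r+1})$.

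While the gains are zero, $\|\dot e\|\leq(1+\gamma)\|e\|$. Therefore $\alpha_r=\|e(t_r)\|$ satisfies
\begin{align*}
\alpha_{r+1}&\leq\epsilon_r(\alpha_r+V),\\
\|e(t)\|&\leq\alpha_r+\epsilon_r(\alpha_r+V),\qquad t\in[t_r,t_{r+1}).
\end{align*}
Since $\epsilon_r\leq1/4$, induction yields
\[
\alpha_r\leq4^{-r}\alpha_0+2\epsilon(r+1)^{-2}V,\qquad r\geq1.
\]
For every $r\geq0$ and $t\in[t_r,t_{r+1})$, it follows that
\[
\|e(t)\|\leq(1+\eta)4^{-r}\alpha_0+\frac{3\epsilon V}{r+2}.
\]
On this interval, $r=\lfloor\mu^m(t)-1\rfloor$ and $\mu^m(t)<r+2$. This proves \eqref{eq:bound}.
\end{proof}

\subsection{Limits of Weak Coupling}
The design above uses condition \eqref{eq:O}, injects each measurement into other blocks, switches the consensus gains, and leaves the term $V$ in the bound. None of these four features can be dropped in general.

\begin{theorem}\label{thm:limits}
Let $\kappa$ be integrable on $[t_0,t_0+T)$, and let the $L^i$ be arbitrary locally integrable gains.
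\begin{enumerate}[(a)]
\item If $\kappa(t)\in\spn\K$ and \eqref{eq:O} fails, the observer does not converge for $\varphi=0$.
\item If some $n_k=1$ and every $L^i$ is zero outside block $i$, the observer converges for no block-triangular plant.
\item If some $n_k\geq2$ and $\kappa$ is constant with positive entries, the observer fails to converge for a linear block diagonal plant with Lipschitz constant at most $2\|\Lap_\kappa\|+\|\Lap_\kappa\|^2$.
\item Suppose that $n_k=1$ for a node $k\geq2$ with at least two in-neighbors. There is $C_0>0$, depending only on $\mathcal G$, such that the following holds whenever $\kappa_i(t)\leq\bar\kappa$ for all $i,t$ and $0<C_0\bar\kappa\leq\gamma$. For every $t_1\in(t_0,t_0+T)$, some block-triangular plant satisfying Assumption~\ref{as:lip} has an error trajectory with $\|e(t_0)\|=1$ and $\|e(t_1)\|\geq1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
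See Appendix~\ref{app:limits}.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:limits}(a) show that \eqref{eq:O} is the exact solvability condition. It takes a simple form in the two main cases.

\begin{corollary}\label{cor:graphs}
Let Assumption~\ref{as:graph} hold, and fix $\gamma\geq0$ and $\bar\kappa,T>0$. Gains that make the observer converge for all plants satisfying Assumption~\ref{as:lip}
\begin{enumerate}[(a)]
\item always exist with $\kappa(t)\in\K_{\rm node}$;
\item exist with $\kappa(t)\in\K_{\rm common}$ if and only if no eigenvector of $\Lap$ has a zero entry. If some eigenvector has one, no integrable common consensus gain suffices.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Suppose that $\omega\in\mathcal W_k$ has $\omega_j\neq0$. The choice $\kappa=\bar\kappa b_j$ shows that row $j$ of $\Lap$ lies in $\mathcal W_k$. This row is nonzero at every in-neighbor of $j$. Starting from $b_k^\T$ and using strong connectivity, we find that $\mathcal W_k$ contains all rows of $\Lap$. Together with $b_k^\T$, they span $\R^{1\times N}$.

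(b) Here \eqref{eq:O} states that $(b_k^\T,\Lap)$ is observable for every $k$. The Hautus test turns this into the eigenvector condition. The last assertion is Theorem~\ref{thm:limits}(a).
\end{proof}

A large consensus gain is thus unnecessary for convergence. Giving it up has a price in the presence of noise, and no choice of injection gains avoids that price.

\begin{theorem}\label{thm:noise}
Let $\varphi=0$. Consider an interval $[s,s+\tau]\subset[t_0,t_0+T)$ and gains such that
\[
\beta\coloneqq\int_s^{s+\tau}\|\Lap_{\kappa(t)}\|\,\mathrm dt>0,\qquad \beta+\tau\leq\tfrac14.
\]
Suppose that every noise-free solution satisfies $\|e(s+\tau)\|\leq\|e(s)\|/2$. Let $j\neq k$, and let $d$ be the number of edges in a shortest directed path from $j$ to $k$. Then there is a continuous noise $\nu$ with $|\nu(t)|\leq1$ which, added to $y^k$, drives the error from $e(s)=0$ to
\begin{equation}\label{eq:noise}
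\|e(s+\tau)\|\geq\frac{d!\,(n_k-1)!}{5\,\beta^{d}\,\tau^{n_k-1}}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\dot\xi=-\Lap_{\kappa(t)}\xi$ with $\xi(s)=b_j$, and put
\[
\bar e(t)=\xi(t)\otimes\exp(A(t-s))G_{k,n_k}^\T.
\]
Then $\dot{\bar e}=F_{\kappa(t)}\bar e$ and $\|\bar e(s)\|=1$, so $\|\bar e(s+\tau)\|\geq\exp(-\beta-\tau)$. Moreover, $c_i\bar e=0$ for $i\neq k$.

The $(k,j)$ entry of a product of fewer than $d$ matrices $\Lap_\kappa$ is zero. The Peano--Baker series therefore gives $|\xi_k(t)|\leq\exp(\beta)\beta^d/d!$, and hence
\[
|c_k\bar e(t)|\leq\nu_0\coloneqq\frac{\exp(\beta)\,\beta^d\,\tau^{n_k-1}}{d!\,(n_k-1)!}.
\]
Under the noise $-c_k\bar e$, all injection terms vanish along $\bar e$, so $\bar e$ solves the noisy error equation. Subtract the noise-free solution with the same initial value and divide by $\nu_0$. The result starts at zero and is driven by a noise of amplitude at most one. Its final norm is at least $(\exp(-1/4)-1/2)/\nu_0$. Since $(\exp(-1/4)-1/2)\exp(-1/4)>1/5$, \eqref{eq:noise} follows.
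\end{proof}

If the consensus gains are bounded, then $\beta=O(\tau)$. Halving the error within time $\tau$ then amplifies the noise of sensor $k$ at least like $\tau^{-(n_k-1+d)}$. Every hop of the network costs as much as one more differentiation of the output.

\section{Examples}
The first example displays the signaling mechanism in the limit of instantaneous injection. Let $N=2$, $n_1=n_2=1$, $\varphi=0$, and $a_{12}=a_{21}=1$. Denote by $o_i$ the error of node $i$ in the state it measures and by $u_i$ its error in the other state. For any real $g$, a short burst of injection approximates the jump
\begin{equation}\label{eq:jump}
u_i\leftarrow u_i+g\,o_i,\qquad o_i\leftarrow0,\qquad i=1,2.
\end{equation}
Apply \eqref{eq:jump} with $g=0$, and then use only consensus, with gain $\bar\kappa$, for a time $\tau$. With $u=\col(u_1,u_2)$ and
\[
\theta=\frac{1-\exp(-2\bar\kappa\tau)}{2},\qquad \Sigma=\begin{bmatrix}0&1\\1&0\end{bmatrix},
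\]
the consensus phase maps $(o,u)=(0,u)$ to $(\theta\Sigma u,(1-\theta)u)$. Each node can now measure a faint copy of the error of the other node. A jump with $g=\pm(1-\theta)/\theta$ leaves the unmeasured error $(1-\theta)(I\pm\Sigma)u$. Since
\[
(I-\Sigma)(I+\Sigma)=0,
\]
two rounds with opposite signs remove the whole error, however small $\bar\kappa\tau$ is. The factor $g$ is of order $1/(\bar\kappa\tau)$, which is the order of the bound \eqref{eq:noise} for $d=n_k=1$.

The second example is the four-node network of \cite{deHeij2025}. With its balancing factors included in the weights,
\[
\Lap=0.8\begin{bmatrix}2&-1&0&-1\\0&2&-2&0\\-1&-1&2&0\\-1&0&0&1\end{bmatrix}.
\]
An eigenvector for the eigenvalue $0.8\lambda$ satisfies
\begin{align*}
(2-\lambda)\xi_1&=\xi_2+\xi_4,&(2-\lambda)\xi_2&=2\xi_3,\\
(2-\lambda)\xi_3&=\xi_1+\xi_2,&(1-\lambda)\xi_4&=\xi_1.
\end{align*}
Either of $\xi_2=0$ and $\xi_4=0$ forces $\xi=0$, so both entries are nonzero. If $\xi_1=0$, then $\lambda=1$ and $\xi_2=2\xi_3=2\xi_2$, which is impossible. If $\xi_3=0$, then $\lambda=2$ and $\xi_2=-\xi_4=\xi_1=-\xi_2$, which is also impossible. By Corollary~\ref{cor:graphs}(b), for globally Lipschitz plants on this network, the factor $\mu^{1+m}$ can be replaced by a common on--off signal of any positive amplitude, once the injection gains are redesigned.

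In contrast, the undirected three-node path with unit weights has the eigenvector $\col(1,0,-1)$. On this graph, a common consensus gain must be nonintegrable already for $\varphi=0$, whereas separately switched gains may be arbitrarily small.

\begin{remark}[Implementation]
Theorem~\ref{thm:main} establishes what the structure \eqref{eq:obs} can achieve, and it is not meant as a tuning rule. The schedules are computed from the whole graph, their switching times accumulate at the deadline, and the exponent $p$ produced by the proof is large. If they are stopped at a time $t_1<t_0+T$, the gains and the number of switches are finite, and \eqref{eq:bound} gives the accuracy at $t_1$.
\end{remark}

\section{Conclusion}
For globally Lipschitz block-triangular plants with exact signals and a common clock, the divergent consensus gain of a distributed prescribed-time observer can be replaced by arbitrarily small switched gains. Separate switching works on every fixed strongly connected digraph. Common switching works exactly when the Laplacian is observable from every node. Weak coupling necessarily amplifies measurement noise, with an exponent that grows with distance in the graph.

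Several questions remain open. We have not found the least growth rate of the injection gains under bounded coupling, and we do not know whether the exponent in \eqref{eq:noise} is attained on general graphs. It is also open whether injection into the local block alone suffices when all blocks have order at least two.

\appendix

Throughout the appendix, $\Lambda=1+\gamma+\max_{\kappa\in\K}\|\Lap_\kappa\|$. For $\kappa\in\K$, the map $f_\kappa(t,\cdot)$ vanishes at zero and has Lipschitz constant at most $\Lambda$.

\subsection{Proof of Lemma~\ref{lem:repeat}}\label{app:repeat}
(a) Write $\Pi=\Pi_U$, and let $S=(I+vw)\Pi$ with $\|S\|\leq1/\delta$. If $w\Pi=0$, then $S=\Pi$ and we may take $v=0$. Otherwise, $\|v\|\|w\Pi\|=\|S-\Pi\|\leq2/\delta$. In both cases, $\|v\|\leq C_1/\delta$ for a constant $C_1\geq1$.

Let $h=\delta^q$ and $\sigma=C_1h/\delta$. Because $\delta\leq1/2$, we have $\sigma\leq\sigma_0$ and every smallness requirement below once the constant $q$ is large enough. Take the schedule of Definition~\ref{def:channel} for the vector $hv$ and repeat it $M$ times, where $M=\lfloor h^{-1}\rfloor$ if $wv=0$ and $M=\lfloor h^{-3/2}\rfloor$ if $wv=-1$.

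Put $S_h=(I+hvw)\Pi$. Since $\Pi v=v$,
\begin{equation}\label{eq:convex}
S_h^j=(1-\theta_j)\Pi+\theta_jS,\qquad 1\leq j\leq M,
\end{equation}
where $\theta_j=jh$ in the first case and $\theta_j=1-(1-h)^j$ in the second. In both cases, $\theta_j\in[0,1]$ and $1-\theta_M\leq h$. Thus $\|S_h^j\|\leq1/\delta$ for $0\leq j\leq M$, and $\|S_h^M-S\|\leq2h/\delta\leq\delta/2$.

Let $e_j$ be the error after $j$ repetitions. Suppose that $|e_i|_V\leq2\delta^{-1}|e_0|_V$ for all $i<j$. From
\[
e_j-S_h^je_0=\sum_{i<j}S_h^{j-1-i}(e_{i+1}-S_he_i)
\]
we obtain
\begin{align}
\|e_j-S_h^je_0\|&\leq2MC\sigma^2\delta^{-2}|e_0|_V\notag\\
&\leq2CC_1^2h^{1/2}\delta^{-4}|e_0|_V\leq\tfrac\delta2|e_0|_V.\label{eq:accum}
\end{align}
This implies $|e_j|_V\leq2\delta^{-1}|e_0|_V$, so \eqref{eq:accum} holds for all $j\leq M$ by induction. The case $j=M$ gives the first estimate of Definition~\ref{def:real}. By \eqref{eq:convex}, \eqref{eq:accum}, and Definition~\ref{def:channel},
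\[
e_{\max}\leq\max\{\|e_0\|,\|Se_0\|\}+\Bigl(\frac\delta2+\frac{2C\sqrt\sigma}{\delta}\Bigr)|e_0|_V,
\]
which gives the second. The length is at most $MC\sigma^2\leq\delta$, and the gain is at most $\sigma^{-p}\leq\delta^{-qp}$.

(b) There is a constant $C_2\geq1$ such that each $v\in Y+Y'$ can be written as $v_1+v_2$, with $v_1\in Y$, $v_2\in Y'$, and $\|v_1\|,\|v_2\|\leq C_2\|v\|$. For $\|v\|\leq\sigma$,
\[
(I+v_2w)\Pi(I+v_1w)\Pi=(I+vw)\Pi+O(\sigma^2).
\]
Concatenating the schedules for $v_1$ and $v_2$, both with parameter $C_2\sigma$, gives the estimates of Definition~\ref{def:channel}. \qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}
Let $X=\sum_jv_jc_j$ with $v_j\in E_j$. Choose $\kappa=0$ and $b_j\otimes L^j=-v_j/\tau$ for a time $\tau$. This schedule has gain at most $\|X\|/\tau$, and \eqref{eq:err} becomes $\dot e=Xe/\tau+f_0(t,e)$.

Suppose that $\|\exp(\theta X)\|\leq K$ for $\theta\in[0,1]$ and that $K\Lambda\tau\leq1/2$. Variation of constants gives $e_{\max}\leq K\|e_-\|+K\Lambda\tau e_{\max}$, so $e_{\max}\leq2K\|e_-\|$. If the schedule starts at time $s$, then
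\begin{equation}\label{eq:burst}
\|e(s+\theta\tau)-\exp(\theta X)e_-\|\leq2K^2\Lambda\tau\|e_-\|.
\end{equation}

(a) Let $S=\Pi_J+vc_i$ with $\|S\|\leq1/\delta$. Since $\Pi_Jv=v$, $c_i\Pi_J=0$, and $c_iv=0$, we have $S^2=S$. For $\lambda>0$, the matrix $X=\lambda(S-I)$ has the form above, and
\[
\exp(\theta X)=\exp(-\theta\lambda)I+(1-\exp(-\theta\lambda))S.
\]
This is a convex combination of $I$ and $S$, so we can take $K=1/\delta$. Choose $\lambda=\ln(4/\delta^2)$ and $\tau=\delta^3/(4\Lambda)$. Then $\|\exp(X)-S\|\leq\delta/2$, and the right-hand side of \eqref{eq:burst} is $\delta\|e_-\|/2$. Both estimates of Definition~\ref{def:real} follow. The gain is bounded by a fixed power of $1/\delta$.

(b) Implement $\Pi_J$ with tolerance $\sigma^2$, using (a). Then apply \eqref{eq:burst} with $X=vc_i$ and $\tau=\sigma^2$. Since $\exp(\theta X)=I+\theta vc_i+O(\sigma^2)$, the concatenation satisfies Definition~\ref{def:channel}. \qed

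\subsection{Proof of Lemma~\ref{lem:probe}}\label{app:probe}
Let $w$ lie in layer $(k,l)$. We may assume that $l=1$ or $l<n_k$, since otherwise $w$ has no successor. Then
\begin{equation}\label{eq:timelip}
|wf_\kappa(t,e)-wf_\kappa(s,e)|\leq2\gamma\sqrt N\|w\|V|t-s|.
\end{equation}
Indeed, if $l<n_k$, then $w(I_N\otimes B)=0$ and the left-hand side is zero. If $l=n_k=1$, then $V$ bounds $\|\dot x\|$ by \eqref{eq:V}, and \eqref{eq:timelip} follows from Assumption~\ref{as:lip}.

Write $\Pi=\Pi_U$, and let $v\in Y$ with $\|v\|\leq\sigma$. A \emph{probe} with data $(v,\kappa)$ has three stages:
\begin{enumerate}
\item implement $\Pi$ with tolerance $\sigma^4$;
\item use consensus gain $\kappa$ and no injection for a time $\sigma^2$;
\item implement $S=\Pi+\sigma^{-2}vw$ with tolerance $\sigma^4$.
\end{enumerate}
Stage~3 is available for small $\sigma$ because $\|S\|\leq1+\|w\|/\sigma\leq\sigma^{-4}$. The probe has length at most $3\sigma^2$, and its gain is bounded by a fixed power of $1/\sigma$.

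In the rest of this proof, $O(\sigma^j)$ denotes a quantity of norm at most $C\sigma^j|e_-|_V$. Let $s$ be the starting time, and put $\bar e=\Pi e_-$. Stage~1 ends at $\bar e+O(\sigma^4)$. Throughout Stage~2, $e(t)=\bar e+O(\sigma^2)$. Since $w\bar e=0$, integration and \eqref{eq:timelip} show that the error $\hat e$ at the end of Stage~2 satisfies
\[
w\hat e=\sigma^2wf_\kappa(s,\bar e)+O(\sigma^4).
\]
Hence $S\hat e$, and with it the final error $e_+$, equals
\begin{equation}\label{eq:probe}
\bar e+v\,wf_\kappa(s,\bar e)+O(\sigma^2).
\end{equation}
In particular, $\|S\hat e\|\leq\|\bar e\|+O(\sigma)$. Definition~\ref{def:real} therefore gives $e_{\max}\leq\|e_-\|+O(\sigma)$ over the whole probe.

For the successor \eqref{eq:succ-b}, we have $wf_0(s,\bar e)=wF_0\bar e$, so the probe $(v,0)$ is the required schedule.

For a successor \eqref{eq:succ-a}, follow the probe $(v,\kappa)$ by the probe $(-v,0)$. The second probe starts at a time $s'\leq s+3\sigma^2$. Since $v\in U$, its projected initial error $\bar e'$ is again of the form \eqref{eq:probe}, so $\bar e'=\bar e+O(\sigma)$. By \eqref{eq:timelip} and the Lipschitz property of $f_0$,
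\[
v\,wf_0(s',\bar e')=v\,wf_0(s,\bar e)+O(\sigma^2).
\]
Applying \eqref{eq:probe} to the second probe, we find that the final error is
\begin{multline*}
\bar e+vw\bigl(f_\kappa(s,\bar e)-f_0(s,\bar e)\bigr)+O(\sigma^2)\\
=\bigl(I+vw(F_\kappa-F_0)\bigr)\Pi e_-+O(\sigma^2).
\end{multline*}
The bound $e_{\max}\leq\|e_-\|+O(\sigma)$ persists, so Definition~\ref{def:channel} holds. \qed

\subsection{Proof of Theorem~\ref{thm:limits}}\label{app:limits}
(a) For some $k$, the subspace $\Xi=\{\xi:\omega\xi=0\text{ for all }\omega\in\mathcal W_k\}$ is nonzero. It is invariant under $\Lap_\kappa$ for all $\kappa\in\spn\K$, and $\xi_k=0$ on it. Let $\dot\xi=-\Lap_{\kappa(t)}\xi$ with $\xi(t_0)\in\Xi\setminus\{0\}$, and put $e=\xi\otimes G_{k1}^\T$. Since $AG_{k1}^\T=0$ and $c_ie=0$ for all $i$, this function solves \eqref{eq:err} for any injection gains. By Gr\"onwall's inequality,
\[
\|e(t)\|\geq\|e(t_0)\|\exp\Bigl(-\int_{t_0}^{t_0+T}\|\Lap_{\kappa(s)}\|\,\mathrm ds\Bigr)>0.
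\]

(b) Start all nodes with zero error in blocks $1,\dots,k-1$. These errors remain zero, by triangularity and the form of the $L^i$. Let $\xi_j=G_{k1}e^j$ and $\xi(t_0)=\mathbf 1_N$. The nonlinear term in $\dot\xi_j$ equals $\psi_j(t)\xi_j$ with $|\psi_j|\leq\gamma$, and injection enters only $\dot\xi_k$, as a multiple of $\xi_k$. Thus $\xi$ solves a linear system whose off-diagonal coefficients $\kappa_ia_{ij}$ are nonnegative, so all entries of $\xi$ stay nonnegative. For $j\neq k$, this gives
\[
\dot\xi_j\geq-(\gamma+\kappa_j(t)\Lap_{jj})\xi_j.
\]
Since $\kappa_j$ is integrable, $\xi_j$ stays bounded away from zero.

(c) The matrix $\Lap_\kappa$ has the eigenvalue $0$. Its trace is positive, so it also has an eigenvalue $\lambda\neq0$. Let $\{\lambda_1,\lambda_2\}$ be $\{0,\lambda\}$ if $\lambda$ is real and $\{\lambda,\bar\lambda\}$ otherwise, with eigenvectors $\xi^1,\xi^2$. Set
\[
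\varphi_k(x)=(\lambda_1+\lambda_2)x_{k,n_k}-\lambda_1\lambda_2\,x_{k,n_k-1}
\]
and $\varphi_i=0$ for $i\neq k$. This plant is real and satisfies the stated Lipschitz bound. Its state matrix $\hat A$ has the eigenvectors $\zeta^j=\sum_{l=1}^{n_k}\lambda_j^{l-1}G_{kl}^\T$ with eigenvalues $\lambda_j$, for $j=1,2$.

The independent vectors $\xi^j\otimes\zeta^j$ are supported on the copies of block $k$ and lie in the kernel of the real matrix $I_N\otimes\hat A-\Lap_\kappa\otimes I_n$. The real kernel vectors with this support therefore form a space of dimension at least two. This space contains some $\bar e\neq0$ with $c_k\bar e=0$, and $c_i\bar e=0$ holds automatically for $i\neq k$. Hence $\bar e$ is a constant solution of \eqref{eq:err} for any injection gains.

(d) We first choose a unit vector $\xi$ with pairwise distinct entries such that $\xi_k=0$ and $(\Lap\xi)_k=0$. This is possible unless some $b_i^\T-b_j^\T$, $i\neq j$, is a linear combination of $b_k^\T$ and $b_k^\T\Lap$. Outside position $k$, such a combination is either zero or has two nonzero entries of the same sign. Neither is true of $b_i^\T-b_j^\T$, so $\xi$ exists.

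Fix Lipschitz functions $\chi_j:\R\to[0,1]$ with $\chi_j(-\xi_j)=1$ and $\chi_j(-\xi_i)=0$ for $i\neq j$. Let $\tilde\kappa_j:\R\to[0,\bar\kappa]$ be Lipschitz approximations of $\kappa_j$ in $L^1([t_0,t_1])$. For $\Omega>0$, set $\varphi_1=\Omega$,
\[
\varphi_k(x)=-\sum_{j=1}^N\tilde\kappa_j(x_{1,n_1}/\Omega)\,(\Lap\xi)_j\,\chi_j(x_{k1}),
\]
and let the other components be zero. This plant is block-triangular. Its Lipschitz constant in $x_{k1}$ is at most $C_0\bar\kappa/2$ for a constant $C_0$ determined by $\mathcal G$. Its Lipschitz constant in $x_{1,n_1}$ tends to zero as $\Omega\to\infty$. Thus Assumption~\ref{as:lip} holds if $\Omega$ is chosen large after the $\tilde\kappa_j$.

Since $\varphi_k=0$ whenever $x_{k1}=0$, the plant has a trajectory with $x_{1,n_1}(t)=\Omega t$ and $x_{k1}(t)=0$. Let $\bar e=\xi\otimes G_{k1}^\T$, so that $c_i\bar e=0$ for all $i$. Along this trajectory, the right-hand side of \eqref{eq:err} at $\bar e$ equals
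\[
\bigl(\Lap_{\tilde\kappa(t)-\kappa(t)}\xi\bigr)\otimes G_{k1}^\T.
\]
By Gr\"onwall's inequality, the solution with $e(t_0)=\bar e$ satisfies
\[
\|e(t_1)-\bar e\|\leq C'\int_{t_0}^{t_1}\|\tilde\kappa(t)-\kappa(t)\|\,\mathrm dt.
\]
The constant $C'$ depends on $\mathcal G$, $\gamma$, $t_1$, and the gains on $[t_0,t_1]$, but not on $\tilde\kappa$ or $\Omega$. A sufficiently close approximation makes the right-hand side at most $1/2$. \qed

\end{document}
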